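Claude

*Autonomous unpublished manuscript*

PAPER

# The Fixed-Parameter Approximation Ratio of Probabilistic Decision Tree Design under Hamming Loss Is e/(e−1) unless FPT = W[1]

**SUMMARY** A probabilistic decision tree is charged its expected number of tests plus ρ times its expected loss. Ohta's algorithm attains relative error ε in polynomial time, but the degree of the polynomial grows with ρ. This paper determines the values of ε for which the degree can be made independent of ρ. Tests are conditionally independent, are used at most once, and have b outcomes. For the Hamming metric loss, relative error 1/(e−1) ≈ 0.582 is attained in a number of arithmetic operations linear in the input size, with a coefficient depending only on b and ρ. Unless FPT = W[1], no smaller constant error is attainable in time f(ρ) times a polynomial, even for binary tests. More generally, if each action incurs a loss between λ and 1 on all states but at most one, the threshold is exactly 1/(e^λ−1), for each rational λ in (0, 1] and under the same assumption.

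**key words:** *decision tree, approximation algorithm, fixed-parameter tractability, lower bound, Hamming metric, ski rental*

## 1. Introduction

In diagnosis and pattern recognition, noisy tests are applied one after another until an action can be chosen. A natural objective for such a process is $W+\rho D$, where $W$ is the expected number of tests, $D$ is the expected loss, and $\rho$ is the price of an error.

Reference (1) gave an algorithm that minimizes this cost within any relative error $\varepsilon$. For $N$ tests, its time bound contains the factor $N^h$, where

$$h=\max\left(\left\lceil \log_\eta \frac{\varepsilon}{\rho-1}\right\rceil,0\right),\qquad \eta=\frac{\rho-1}{\rho}. \tag{1}$$

For fixed $\varepsilon$, the exponent is about $\rho\ln\rho$. The same reference proposed a pruned version for the Hamming metric loss. That version was fast in experiments, although its worst case bound has the same exponent. This raises the question of how much the Hamming metric can help in the worst case.

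Known results do not settle this question. Identification with deterministic tests is NP-hard[2] and hard to approximate[3]. By making $\rho$ and $1/\varepsilon$ polynomially large, one sees from Ref. (2) that the fully polynomial scheme asked for in Ref. (1) does not exist unless P = NP. However, such arguments let $\rho$ grow with the input, so they leave room for a linear time scheme for each fixed $\rho$. Greedy methods for noisy tests[4],[5] treat related objectives, and their ratios grow with the number of states. The closest lower bound is that of Koch, Strassle and Tan[6], who derive the hardness of learning decision trees from parameterized coding problems. Their loss has two classes, so one action is correct for a great many states. Under the Hamming metric, a shallow tree can be correct for only a bounded number of states, and that argument does not apply.

The purpose of this paper is to find the exact accuracy at which the exponent must begin to depend on $\rho$. Call a loss function with values in $[0,1]$ *$\lambda$-separated* if every action has loss below $\lambda$ on at most one state. The Hamming metric is 1-separated. Put

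$$\varepsilon^*=\frac{1}{e^\lambda-1},\qquad \alpha=1+\varepsilon^*=\frac{1}{1-e^{-\lambda}}. \tag{2}$$

The following is proved in the model of Ref. (1), for each rational $\lambda\in(0,1]$.

- For $\lambda$-separated losses, relative error $\varepsilon^*$ is attained in a linear number of operations when $b$ and $\rho$ are fixed. For smaller errors, $\rho-1$ in the logarithm of Eq. (1) can be replaced by $\varepsilon^*$, at the price of one more factor $N$ and a coefficient depending on $b$ and $\rho$ (Theorem 2).
- Unless FPT = W[1], no constant error below $\varepsilon^*$ is attained for these losses in time $f(\rho)$ times a polynomial, even with binary tests (Theorem 3).
- Under the same assumption, even relative error $\rho/(\log_2\rho)^2$ is not attained in such time for unrestricted losses (Corollary 1). A single leaf attains $\rho-1$.

To my knowledge, neither side of the threshold was previously known for the Hamming metric.

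Several tools are borrowed. The upper bound cuts a tree at a depth drawn from the randomized ski rental distribution[7], in the shortened form used in Ref. (8). The lower bound uses linear forms of a random vector as tests, as in Ref. (6), and reduces the number of states with small-bias sets[9]. It also needs a dependency that few tests can verify when a solution exists and that many more tests cannot find otherwise. Gaps of this kind are known for the parameterized minimum distance problem[10]–[12], where the usual amplification by tensoring raises the parameter to a power. Here the gap is created directly by random tags, in the spirit of color coding[13], and the parameter grows only from $k$ to $O(k\log k)$.

## 2. Preliminaries

A state $u$ is drawn from a set of $K$ states with probability $Q(u)$. There are $L$ actions and a set $\mathcal T$ of $N$ tests. Test $t$ gives outcome $x\in\{0,\dots,b-1\}$ with probability $P_t(x|u)$, where $b\ge2$. Taking action $a$ in state $u$ incurs the loss $d(u;a)$. The assumptions are those of Ref. (1).

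**Assumption 1:** Given the state, distinct tests have independent outcomes.

**Assumption 2:** A repeated test repeats its outcome. Accordingly, only trees with no repeated test on a path are considered.

**Assumption 3:** $0\le d(u;a)\le1$.

A decision tree has tests at its internal nodes and actions at its leaves. A *run* that executes $s$ tests and takes action $a$ in state $u$ costs $s+\rho\,d(u;a)$, where $\rho>1$. The tree cost $C=W+\rho D$ is the expected cost of a run. A tree is *$\varepsilon$-suboptimal* if $C\le(1+\varepsilon)C_{\rm opt}$. For the Hamming metric, the actions are the states, and $d(u;a)$ is 0 if $u=a$ and 1 otherwise.

**Characteristic 1** (Ref. (1), Lemmas 1 and 3): The best single leaf costs at most $\rho C_{\rm opt}$. Suppose that a tree has the same root test $t$ as an optimal tree, and that each of its subtrees is $\delta$-suboptimal for the corresponding posterior and the tests $\mathcal T-\{t\}$. Then the tree is $\eta\delta$-suboptimal.

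Upper bounds count arithmetic operations, including comparison and rounding. For rational data, the numbers involved have polynomial length.

A problem with parameter $k$ is in FPT if inputs of length $n$ are solved in time $f(k)n^{O(1)}$ for a computable function $f$. The hypothesis FPT ≠ W[1] says that deciding whether a graph has a clique of size $k$ is not in FPT.

In the *$k$-XOR problem*, $k\ge2$ lists of vectors over $\mathbb F_2$ are given. The question is whether one can choose an entry from each list so that the sum is zero. The next fact is standard; see Refs. (14) and (15) for reductions of this type.

**Characteristic 2:** If $k$-XOR is in FPT, then FPT = W[1].

For completeness, here is a reduction from the clique problem with size $\kappa$. Use one block of coordinates for each ordered pair $(i,j)$ of distinct indices in $\{1,\dots,\kappa\}$, and let $e_v$ be the unit vector of vertex $v$. List $i$ has an entry for each vertex $v$, with $e_v$ in every block $(i,j)$. For $i<j$, list $\{i,j\}$ has an entry for each ordered adjacent pair $(v,w)$, with $e_v$ in block $(i,j)$ and $e_w$ in block $(j,i)$. All other blocks are zero. A zero sum exists exactly when a clique of size $\kappa$ exists.

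**Characteristic 3** (Ref. (9)): For $M\ge1$ and $0<\beta<1$, one can construct, in time polynomial in $M/\beta$, a multiset $\Omega\subseteq\mathbb F_2^M$ that is *$\beta$-biased*. That is, for every nonzero $c\in\mathbb F_2^M$, the average of $(-1)^{\langle c,\omega\rangle}$ over $\omega\in\Omega$ has absolute value at most $\beta$.

The distance between two distributions always means the total variation distance.

## 3. Characteristics for Separated Loss Functions

In this section the loss is $\lambda$-separated and $\lambda\rho\ge1$. It will be shown that all but a bounded number of tests can be discarded, using only the outcome probabilities of the more probable states.

To *cut* a tree at depth $i$ is to turn each internal node at depth $i$ into a leaf with an arbitrary action. Let $\theta$ be a random number in $[0,\lambda\rho]$ with density

$$\varphi(\theta)=\frac{\varepsilon^*}{\rho}\,e^{\theta/\rho},$$

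and put $\sigma=\varepsilon^*/(2\rho)$.

**Lemma 1:** For an integer $s\ge1$, let $Z_s=s$ if $s\le\theta$, and let $Z_s=\lfloor\theta\rfloor+\rho$ otherwise. Then

$$E[Z_s]\le\alpha s-\sigma,\qquad E[\lfloor\theta\rfloor+\rho]\le\alpha\lambda\rho-\sigma. \tag{3}$$

**Proof:** For real $s\in[0,\lambda\rho]$,

$$\int_0^s(\theta+\rho)\varphi(\theta)\,d\theta+s\int_s^{\lambda\rho}\varphi(\theta)\,d\theta
=\varepsilon^*se^{s/\rho}+\varepsilon^*s\,(e^\lambda-e^{s/\rho})=\alpha s .$$

Thus, with $\theta$ in place of $\lfloor\theta\rfloor$, the two expectations would be $\alpha\min(s,\lambda\rho)$ and $\alpha\lambda\rho$. Rounding down decreases each of them by at least $\int_0^1\theta\varphi(\theta)\,d\theta\ge\sigma$. □

Define

$$m=\lfloor\lambda\rho\rfloor,\qquad \xi=\frac1{12\rho^2b^m},\qquad \zeta=\frac1{8b\rho^3}. \tag{4}$$

**Definition:** A state is *heavy* if $Q(u)>\xi$, and *light* otherwise. The *type* of a test $t$ is the array of integers $\lfloor P_t(x|u)/\zeta\rfloor$, indexed by the outcomes $x$ and the heavy states $u$. A *reduced test set* $\mathcal T_0$ consists of any $m$ tests of each type, or all tests of the type if there are fewer than $m$.

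(end of definition)

There are fewer than $1/\xi$ heavy states. Hence

$$|\mathcal T_0|\le m\,(1+1/\zeta)^{b/\xi}, \tag{5}$$

which is bounded in terms of $b$ and $\rho$ alone.

**Lemma 2:** For every tree $T$ of height at most $m$, there is a tree $T'$ of the same shape that uses only tests in $\mathcal T_0$ and has the following property. Conditioned on any heavy state, the expected cost of $T'$ exceeds that of $T$ by at most $\sigma/2$.

**Proof:** Number the retained tests of each type. If the test at a node is the $i$-th test of its type on the path from the root, replace it by the $i$-th retained test of that type. This test exists, because a path contains at most $m$ tests and they are distinct. No path of the new tree repeats a test. The actions are left unchanged.

For a heavy state, the outcome distributions of two tests of one type are at distance at most $b\zeta/2$. The runs of $T$ and $T'$ can therefore be coupled so that they reach different leaves with probability at most $mb\zeta/2$. A run costs between 0 and $m+\rho\le2\rho$. The increase is thus at most $\rho^2b\zeta=1/(8\rho)$. This is at most $\sigma/2$, because $\varepsilon^*\ge1/(e-1)>1/2$. □

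The replacement gives no control over the paths followed by light states. The next theorem charges each of them for the longest possible path.

**Theorem 1:** Suppose that the loss is $\lambda$-separated and $\lambda\rho\ge1$. Then there is an $\varepsilon^*$-suboptimal tree of height at most $m$ that uses only tests in $\mathcal T_0$.

**Proof:** Let $T$ be an optimal tree. If it is a leaf, there is nothing to prove. Otherwise every run of $T$ executes at least one test. Write $C_{\rm opt}=C_{\rm heavy}+C_{\rm light}$ for the contributions of the two kinds of states, and let $\mu$ be the total probability of the light states.

Cut $T$ at depth $\lfloor\theta\rfloor$, and apply Lemma 2 to the result. Call the final tree $T_\theta$. Its cost will be averaged over $\theta$.

First, consider the heavy states. A run of $T$ with $s$ tests and loss $d$ costs at most $Z_s+\rho d$ after the cut. By Lemma 1, this is at most $\alpha(s+\rho d)-\sigma$ on average. By Lemma 2, the heavy states contribute on average at most

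$$\alpha C_{\rm heavy}-(1-\mu)\sigma+\sigma/2 \tag{6}$$

to the cost of $T_\theta$.

Next, consider the light states. A run of $T$ costs less than $\lambda\rho$ only if it ends at depth at most $m$ with loss below $\lambda$. There are at most $b^m$ leaves of depth at most $m$, and each has loss below $\lambda$ on at most one state. The light states among these have total probability at most $b^m\xi$. Therefore

$$C_{\rm light}\ge\lambda\rho\,(\mu-b^m\xi).$$

Every run of $T_\theta$ costs at most $\lfloor\theta\rfloor+\rho$. By Lemma 1, the light states contribute on average at most

$$\mu(\alpha\lambda\rho-\sigma)\le\alpha C_{\rm light}+\alpha\rho b^m\xi-\mu\sigma\le\alpha C_{\rm light}+\sigma/2-\mu\sigma. \tag{7}$$

The last step uses Eq. (4) and $\alpha=e^\lambda\varepsilon^*\le3\varepsilon^*$.

The bounds in Eqs. (6) and (7) add up to $\alpha C_{\rm opt}$. Hence some $T_\theta$ is $\varepsilon^*$-suboptimal. □

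## 4. Approximate Algorithm

The recursion of Ref. (1) stops when the allowed error has grown to $\rho-1$. Theorem 1 allows it to stop at $\varepsilon^*$.

**Algorithm 1:** Given $Q$, $\mathcal T$ and $\varepsilon$, proceed as follows.

1. If $\mathcal T$ is empty, return the best leaf.
2. If $\varepsilon\ge\varepsilon^*$ and $\lambda\rho<1$, return the best leaf.
3. If $\varepsilon\ge\varepsilon^*$ and $\lambda\rho\ge1$, form $\mathcal T_0$ for the current $Q$ and $\mathcal T$. Return the cheapest tree of height at most $m$ over $\mathcal T_0$.
4. Otherwise, for each $t\in\mathcal T$ and each outcome of positive probability, call the algorithm with the posterior, $\mathcal T-\{t\}$ and $\varepsilon/\eta$. This gives one tree for each root test. Return the cheapest among these trees and the best leaf.

**Theorem 2:** For a $\lambda$-separated loss, Algorithm 1 returns an $\varepsilon$-suboptimal tree using at most

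$$f(b,\rho)\,(bN)^{h^*}(N+L)K$$

operations, where $f$ is computable and

$$h^*=\max\left(\left\lceil\log_\eta\frac{\varepsilon}{\varepsilon^*}\right\rceil,0\right). \tag{8}$$

In particular, for $\varepsilon\ge\varepsilon^*$ and fixed $b$ and $\rho$, the number of operations is linear in the number of input entries.

**Proof:** Step 1 returns an optimal tree. In step 2 we have $\rho<1/\lambda\le\alpha$, so the best leaf is $\varepsilon^*$-suboptimal by Characteristic 1. Step 3 is correct by Theorem 1.

Step 4 is treated by induction on $h^*$, which decreases by one when $\varepsilon$ is divided by $\eta$. If a leaf is optimal, the step finds it. Otherwise the root test of an optimal tree is among the tests tried. Its subtrees are $(\varepsilon/\eta)$-suboptimal by induction, and Characteristic 1 applies.

There are $O((bN)^{h^*})$ calls. In each call, the types or the posteriors are computed in $O(bNK)$ operations. By Eq. (5), the number of types and the number of ways to place tests in a tree of step 3 are bounded in terms of $b$ and $\rho$. The best action at a leaf is found in $O(KL)$ operations. This gives the stated bound. □

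For $\varepsilon<\varepsilon^*$, we have $h^*\le\lceil\rho\ln(\varepsilon^*/\varepsilon)\rceil$. The experiments of Ref. (1) used the Hamming metric with $\rho=8$ and $\varepsilon=0.1$ or $0.2$. For these values, the exponents 32 and 27 of $N$ become $h^*+1=15$ and 9. The coefficient $f$ is doubly exponential in $\rho$, so no practical speedup is claimed.

The pruned procedure FastApprox of Ref. (1) does not have this worst case behavior. Take two equiprobable states and $N$ tests that are all fair coins, with $\rho>4(1+\varepsilon)$. In every call, the best cost is $\rho/2$, while the two lower bounds used for pruning equal 1 and 2. Nothing is pruned until the error parameter reaches $\rho/4-1$. For fixed $\rho$ and $\varepsilon$, the procedure thus makes $\Omega(N^i)$ calls, where $i=\lceil\log_\eta(\varepsilon/(\rho/4-1))\rceil$.

## 5. Lower Bound

The hard problems have a few main states and a large number of improbable states, called dust. The main states can be searched for one at a time, but the tests wasted on dust cancel the benefit of searching. A tree can gain substantially only by recognizing dust early, and this will be possible only if a given $k$-XOR instance has a solution.

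### 5.1 Construction

Fix a rational $\lambda\in(0,1]$ and $0<\varepsilon<\varepsilon^*$. Let a $k$-XOR instance of length $n$ be given.

Append $k$ coordinates to every entry. For entries of list $i$, these contain $e_i+e_{i+1}$, with indices taken modulo $k$. Denote the new lists by $V_1,\dots,V_k$, their disjoint union by $V$, and the dimension by $r$. The appended parts of a nonempty collection of lists cancel exactly when all $k$ lists are present. Hence the solutions are unchanged, and the following holds.

(∗) If there is no solution, then any set containing at most one entry from each list is linearly independent.

Put

$$\gamma=\left\lceil\frac{6\alpha^2}{\varepsilon^*-\varepsilon}\right\rceil^{-1}. \tag{9}$$

Let $p$ be the least positive integer with $2^p\ge18k^2p^2\gamma^{-6}$, and define the integers

$$\rho=3kp/\gamma,\qquad q=\rho/\gamma,\qquad H=\lceil\lambda\rho\rceil .$$

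Then

$$\rho=O\!\left(\frac k\gamma\log\frac k\gamma\right),\qquad q^22^{-p}\le\frac{\gamma^2}2,\qquad 2^{-p}\le\gamma,\qquad \frac2\rho\le\gamma. \tag{10}$$

A *seed* $\omega$ consists of

- a *tag* $\tau(v)\in\mathbb F_2^p$ for each $v\in V$, and
- a vector $z_{j,\ell}\in\mathbb F_2^r$ for each $j=(j_1,\dots,j_k)\in(\mathbb F_2^p)^k$ and each $1\le\ell\le2p$.

Thus $\omega\in\mathbb F_2^M$ with $M=p|V|+2p\,2^{pk}r$. Let $\Omega$ be the $\beta$-biased multiset of Characteristic 3, with $\beta=2^{-q(p+2)-p}$.

**States.** The *main states* are $w=1,\dots,H$, with $Q(w)=\eta^{w-1}/\rho$. The first $i$ of them have total probability $1-\eta^i$. The *dust states* are the pairs $(y,\omega)\in\mathbb F_2^p\times\Omega$, where repeated elements of $\Omega$ are treated as distinct. They share the remaining probability $\eta^H$ equally. The vector $y$ is the *class* of the dust state.

**Loss.** The actions are the states. The loss $d(u;a)$ is 0 if $u=a$, is $\lambda$ if $u$ and $a$ are distinct dust states of the same class, and is 1 otherwise. This loss is $\lambda$-separated. For $\lambda=1$ it is the Hamming metric.

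**Tests.** There are three kinds of binary tests.

- The *point test* $S(w)$, for $1\le w\le H$, gives 1 in state $w$ and 0 in every other state.
- The *tag test* $A(v,\ell)$, for $v\in V$ and $1\le\ell\le p$, gives the $\ell$-th bit of $\tau(v)$ in a dust state.
- The *check test* $B(v,j,\ell)$ is defined for $v\in V_i$, $j\in(\mathbb F_2^p)^k$ and $1\le\ell\le2p$. It is *active* in a dust state if $\tau(v)=j_i$. An active test gives $\langle v,z_{j,\ell}\rangle+y_{\ell-p}$ if $i=1$ and $\ell>p$, and gives $\langle v,z_{j,\ell}\rangle$ otherwise. An inactive test is a fair coin.

In a main state, all tag tests and check tests are fair coins. All coins are independent. Every $P_t(x|u)$ is thus 0, 1/2 or 1.

The problem is constructed in time $F(k,\lambda,\gamma)\,n^{c}$, where $F$ is computable and $c$ is an absolute constant.

### 5.2 Cost of the Constructed Problem

**Lemma 3:** If the $k$-XOR instance has a solution, then $C_{\rm opt}\le\rho\,(1/\alpha+3\gamma)$.

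**Proof:** Let $v_1+\dots+v_k=0$ with $v_i\in V_i$. Execute the $kp$ tag tests of these entries, and let $j$ be the sequence of outcomes. Then execute the $2kp$ tests $B(v_i,j,\ell)$, and let $\pi_\ell$ be the sum over $i$ of their outcomes, modulo 2. This takes $3kp=\gamma\rho$ tests.

If $\pi_1=\dots=\pi_p=0$, stop and name any dust state of class $(\pi_{p+1},\dots,\pi_{2p})$. Otherwise execute $S(1),S(2),\dots$ until one gives 1, and name that state.

In a dust state, all these check tests are active. Hence $\pi_\ell=0$ and $\pi_{p+\ell}=y_\ell$ for $1\le\ell\le p$, and the tree stops with loss at most $\lambda$. In main state $w$, the tree stops wrongly with probability $2^{-p}$. Otherwise it finds the state with $w$ point tests. Moreover,

$$\sum_{w=1}^HwQ(w)=\sum_{i=0}^{H-1}(\eta^i-\eta^H)=\rho(1-\eta^H)-H\eta^H .$$

Since $H\ge\lambda\rho$, the cost is at most

$$\gamma\rho+2^{-p}\rho+\rho(1-\eta^H)-H\eta^H+\lambda\rho\,\eta^H\le\rho\,(1-\eta^H+2\gamma).$$

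Finally, $\eta^{\rho-1}\ge1/e$ and $H\le\lambda(\rho-1)+2$. Therefore $\eta^H\ge e^{-\lambda}\eta^2\ge e^{-\lambda}-2/\rho\ge e^{-\lambda}-\gamma$. The lemma follows from Eq. (2). □

The next lemma shows that, without a solution, $q$ tests can hardly tell dust from fair coins.

**Lemma 4:** Suppose that the $k$-XOR instance has no solution. Fix a class $y$ and a tree of height at most $q$ that contains only tag tests and check tests. If the state is $(y,\omega)$ with $\omega$ uniform in $\Omega$, the distribution of the leaf reached is within distance $q^22^{-p}$ of the distribution obtained when all tests are independent fair coins.

**Proof:** First, let $\omega$ be uniform in the whole space $\mathbb F_2^M$. Compare this experiment with a reference experiment, in which the tags are uniform, the tag tests report them correctly, and every check test is a fair coin. Since no test is repeated on a path, all outcomes in the reference experiment are independent fair coins.

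Say that a path *touches* $v$ if it contains a test $A(v,\cdot)$ or $B(v,\cdot,\cdot)$. A pair consisting of a tag assignment $\tau$ and a leaf is *bad* if the path to the leaf touches two distinct entries with equal tags.

In the reference experiment, the tag of a newly touched entry is uniform, even given all earlier outcomes and the complete tags of the entries touched earlier. At most $q$ entries are touched. Thus a bad pair occurs with probability at most $\binom q22^{-p}$.

Now fix a pair that is not bad, and condition on $\tau$. The leaf is reached exactly when the tests on its path give the prescribed outcomes. The tag tests behave identically in the two experiments.

For fixed $(j,\ell)$, the active tests $B(v,j,\ell)$ on the path involve at most one entry of each list $V_i$, because two such entries would both have the tag $j_i$. By (∗), these entries are linearly independent. Their inner products with $z_{j,\ell}$ are therefore independent fair bits, and adding a fixed bit of $y$ does not change this. Different indices $(j,\ell)$ use independent vectors, and inactive tests are fair coins.

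Hence every pair that is not bad has the same probability in both experiments. The two leaf distributions are thus at distance at most $\binom q22^{-p}$.

Next, replace $\mathbb F_2^M$ by $\Omega$. For fixed $y$, the outcome distribution of a test depends on $\omega$ through at most $p+1$ linear forms. The probability of reaching a given leaf is therefore a $[0,1]$-valued function of at most $q(p+1)$ linear forms of $\omega$. Its Fourier expansion has at most $2^{q(p+1)}$ terms, each with a coefficient of absolute value at most 1. Its average thus changes by at most $\beta\,2^{q(p+1)}$.

There are at most $2^q$ leaves, so the leaf distribution moves by a distance of at most $\beta\,2^{q(p+2)}=2^{-p}$. Since $\binom q2+1\le q^2$, the lemma follows. □

**Lemma 5:** If the $k$-XOR instance has no solution, then $C_{\rm opt}\ge\rho\,(1-3\gamma)$.

**Proof:** Cut an optimal tree at depth $q$, and call the result $T$. By Markov's inequality, a run is affected with probability at most $C_{\rm opt}/q$. Its cost increases by at most $\rho$. Thus the cost $C(T)$ satisfies

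$$C(T)\le(1+\gamma)\,C_{\rm opt}. \tag{11}$$

Modify the problem in two steps. First, lower the loss between dust states of the same class to 0. This does not increase the cost of $T$. The cost of a run in a dust state now depends only on its class and on the leaf reached.

Second, make all tag tests and check tests fair coins in the dust states as well. Point tests always give 0 on dust, so they can be bypassed, and Lemma 4 applies to each class. A run costs between 0 and $q+\rho\le2q$. By Eq. (10), the second step changes the cost of $T$ by at most $2q\cdot\gamma^2/2=\gamma\rho$.

In the modified problem, the tag tests and check tests are independent of the state. Condition on the outcomes of all of them, and follow the path of $T$ on which every point test gives 0. Suppose that this path contains $s$ point tests.

Any $i$ main states have total probability at most $1-\eta^i$. Therefore the $(i+1)$-th point test of the path is executed with probability at least $\eta^i$, and the leaf of the path is reached with probability at least $\eta^s$. The action at this leaf has loss 1 except on one main state or one class. The exceptional set has probability at most $\max(1/\rho,2^{-p})\le\gamma$. Hence the conditional cost is at least

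$$\sum_{i=0}^{s-1}\eta^i+\rho\,(\eta^s-\gamma)=\rho\,(1-\gamma).$$

It follows that $C(T)\ge\rho(1-2\gamma)$ in the original problem. Together with Eq. (11), this gives $C_{\rm opt}\ge\rho(1-2\gamma)/(1+\gamma)\ge\rho(1-3\gamma)$. □

### 5.3 Optimality of the Threshold

**Theorem 3:** Fix a rational $\lambda\in(0,1]$ and $0<\varepsilon<1/(e^\lambda-1)$. Consider design problems with binary tests, outcome probabilities in $\{0,1/2,1\}$, and a $\lambda$-separated loss. For $\lambda=1$, the loss may be required to be the Hamming metric. Let $n$ denote the input length, and let $f$ be any computable function.

(i) Unless FPT = W[1], no algorithm finds an $\varepsilon$-suboptimal tree in time $f(\rho)\,n^{O(1)}$.

(ii) An algorithm that finds such a tree in time $f(\rho)\,n^{o(\rho/\log\rho)}$ would solve $k$-XOR in time $f'(k)\,n^{o(k)}$ for a computable function $f'$.

**Proof:** Equation (9) gives $(\varepsilon^*-\varepsilon)/\alpha\ge6\alpha\gamma$. Since $1+\varepsilon=\alpha-(\varepsilon^*-\varepsilon)$ and $\alpha>1$,

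$$(1+\varepsilon)\left(\frac1\alpha+3\gamma\right)\le1-\frac{\varepsilon^*-\varepsilon}{\alpha}+3\alpha\gamma\le1-3\alpha\gamma<1-3\gamma. \tag{12}$$

Apply the supposed algorithm to the problem of Sect. 5.1. By Lemmas 3 and 5 and Eq. (12), the returned tree costs less than $\rho(1-3\gamma)$ if and only if the $k$-XOR instance has a solution. This cost is computed in time polynomial in the sizes of the tree and the problem.

For fixed $\lambda$ and $\varepsilon$, the construction takes time $F(k)n^{c}$ and gives $\rho=\Theta(k\log k)$. Statement (i) follows from Characteristic 2. Statement (ii) follows because $\rho/\log\rho=O(k)$. □

Thus, if $k$-XOR has no $f'(k)n^{o(k)}$ algorithm, the exponent $O(\rho)$ of Theorem 2 cannot be reduced to $o(\rho/\log\rho)$ for any fixed error below the threshold.

By letting $\lambda$ tend to zero, we see that Theorem 2 needs some restriction on the loss.

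**Corollary 1:** Unless FPT = W[1], no algorithm with time $f(\rho)\,n^{O(1)}$ attains relative error $\rho/(\log_2\rho)^2$ for binary tests and arbitrary losses in $[0,1]$.

**Proof:** Use the construction with $\lambda=1/J$ and $\varepsilon=J/2$, for an integer $J\ge4$. Then $J-1<\varepsilon^*<J$, so $J\le1/\gamma=O(J)$. Hence $J\le\rho=O(kJ\log(kJ))$.

If $J$ is a sufficiently large computable function of $k$, we have $\rho/(\log_2\rho)^2\le J/2=\varepsilon$. The supposed algorithm then decides the $k$-XOR instance as in Theorem 3. Since $\lambda$, $\gamma$ and $\rho$ depend only on $k$, this puts $k$-XOR in FPT. □

## 6. Conclusion

For $\lambda$-separated losses, the cost $W+\rho D$ can be approximated within the factor $1/(1-e^{-\lambda})$ in a linear number of operations for fixed $b$ and $\rho$. Unless FPT = W[1], no smaller constant factor is attainable in time $f(\rho)$ times a polynomial, even for binary tests. For the Hamming metric the factor is $e/(e-1)$, whereas for unrestricted losses it is $\rho$ up to logarithmic factors. The Hamming metric therefore gives a large worst case advantage, and under this assumption the exponent stays bounded only down to the relative error $1/(e-1)$.

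Three questions remain. The coefficient in Theorem 2 is doubly exponential in $\rho$, and it has not been shown that this is necessary. Below the threshold, a factor $\log\rho$ separates the exponents in Theorems 2 and 3. Finally, the hard problems use noisy tests that cannot be resampled. The exact thresholds for deterministic tests, and for tests that can be repeated with independent noise, are not determined here.

## References

(1) Ohta S.: "An approximate algorithm for decision tree design", IEICE Trans. Fundamentals, **E75-A**, 5 (May 1992).

(2) Hyafil L. and Rivest R. L.: "Constructing optimal binary decision trees is NP-complete", Inf. Process. Lett., **5**, 1, pp. 15-17 (1976).

(3) Chakaravarthy V. T., Pandit V., Roy S., Awasthi P. and Mohania M. K.: "Decision trees for entity identification: Approximation algorithms and hardness results", ACM Trans. Algorithms, **7**, 2 (2011).

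(4) Jia S., Navidi F., Nagarajan V. and Ravi R.: "Optimal decision tree and adaptive submodular ranking with noisy outcomes", arXiv:2312.15357.

(5) Gan K., Jia S. and Li A.: "Greedy approximation algorithms for active sequential hypothesis testing", arXiv:2103.04250 (2021).

(6) Koch C., Strassle C. and Tan L.-Y.: "Fast decision tree learning solves hard coding-theoretic problems", arXiv:2409.13096 (2024).

(7) Karlin A. R., Manasse M. S., McGeoch L. A. and Owicki S.: "Competitive randomized algorithms for nonuniform problems", Algorithmica, **11**, pp. 542-571 (1994).

(8) Purohit M., Svitkina Z. and Kumar R.: "Improving online algorithms via ML predictions", in Proc. NeurIPS (2018).

(9) Alon N., Goldreich O., Håstad J. and Peralta R.: "Simple constructions of almost k-wise independent random variables", Random Struct. Algorithms, **3**, 3, pp. 289-304 (1992).

(10) Bhattacharyya A., Bonnet É., Egri L., Ghoshal S., Karthik C. S., Lin B., Manurangsi P. and Marx D.: "Parameterized intractability of Even Set and Shortest Vector Problem", J. ACM, **68**, 3 (2021).

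(11) Bennett H., Cheraghchi M., Guruswami V. and Ribeiro J.: "Parameterized inapproximability of the minimum distance problem over all fields and the shortest vector problem in all $\ell_p$ norms", in Proc. STOC (2023); arXiv:2211.07900.

(12) Hirahara S., Lin B., Liu Y. and Ogitsuka K.: "Deterministic parameterized inapproximability of the shortest vector and minimum distance problems", arXiv:2611.26273 (2026).

(13) Alon N., Yuster R. and Zwick U.: "Color-coding", J. ACM, **42**, 4, pp. 844-856 (1995).

(14) Downey R. G., Fellows M. R., Vardy A. and Whittle G.: "The parametrized complexity of some fundamental problems in coding theory", SIAM J. Comput., **29**, 2, pp. 545-570 (1999).

(15) Abboud A., Lewi K. and Williams R.: "Losing weight by gaining edges", in Proc. ESA (2014).
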